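# The Sample Complexity of Random Kronecker-Structured Dictionary Learning to Within One Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker-structured dictionary learning seeks $A\in\mathbb R^{m_1\times p_1}$ and $B\in\mathbb R^{m_2\times p_2}$ from $N$ noisy matrices $AX_iB^T$ with unknown sparse $X_i$. Existing lower bounds vanish with the noise for every $N$, while existing sufficient sample sizes grow polynomially with the dimensions. This paper shows that for random overcomplete dictionaries the sample complexity is a constant, and determines it to within one. The atoms are uniformly random unit vectors, the dimensions grow proportionally with $\lim\min(p_1,p_2)/\max(m_1,m_2)>1$, and each $X_i$ has $s$ randomly placed Gaussian entries, where $s$ is a fixed fraction of $m=m_1m_2$. Put $k=m_1p_1+m_2p_2$. If $N<\lim k/(m-s)$, every estimator has an error floor that does not depend on the noise level, even when the supports are revealed. If $N>\lim k/(m-s)$ and $N\ge1+\lim k/m$, posterior sampling, which is not known to be efficient, recovers the dictionary globally with a limiting error that vanishes with the noise. The last condition excludes at most one integer. For example, for $n\times n$ data, $2n$ atoms per mode and $0<\lim s/m<1/5$, five observations are necessary and sufficient.

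## I. Introduction

A dictionary for matrix-valued data is *Kronecker-structured* (KS) if it has the form $D=A\otimes B$, with one coordinate dictionary acting on each mode. An unstructured dictionary with $m=m_1m_2$ rows and $p=p_1p_2$ columns has $mp$ parameters, whereas a KS dictionary has about $k=m_1p_1+m_2p_2$. The basic question is how many observations this reduction saves.

In this paper we answer the question for random dictionaries whose dimensions are proportional to a large parameter $n$. An observation with $s$ active atoms supplies $m$ equations and introduces $s$ unknowns, which suggests the threshold $N=k/(m-s)$. This number stays bounded as $n$ grows. We prove that it is the threshold for global, noise-stable recovery in the model of Section II, apart from at most one undecided value of $N$ above it.

The closest prior work is that of Shakeri, Bajwa and Sarwate [1], [2], which extends the minimax analysis of Jung et al. [5] to KS dictionaries. At small noise level $\sigma$, their lower bound on the error per atom has order $\sigma^2k/(Ns)$, so it excludes no sample size as $\sigma\to0$. A partial converse under restrictive local conditions appears in [2]. Under separable sparsity, [3] shows that $O(\max_a m_ap_a^3\varepsilon_a^{-2})$ observations produce a local minimum within Frobenius distance $\varepsilon_a$ of the $a$-th coordinate dictionary. In our scaling this sample size has order at least $n^3$. Sums of Kronecker products are treated in [4].

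Counting thresholds have appeared in related problems. Sakata and Kabashima [6] and Krzakala et al. [7] predicted one for unstructured dictionaries by the replica method; for vectorized matrices it has order $n^2$. Wu and Verdú [8] established one for compressed sensing, where the matrix is known. Derksen and Makam [9] found exact sample thresholds for maximum likelihood estimation of Kronecker covariances.

With a bounded number of observations, one cannot average over samples, and setting a sample aside for validation changes the threshold. We show instead that the data determine the *tangent space* of the model, and that this space determines the dictionary. Tangent spaces are used to prove noiseless identifiability of tensor decompositions in [10], and it is known that a denoiser at small noise points normally to the data manifold [11]. Our task is to make both ideas work with constants independent of the dimension.

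***Notational Convention:*** Matrices are identified with their row-by-row vectorizations, so $AXB^T=(A\otimes B)X$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. Differential entropy is $h$ and mutual information is $\mathsf I$. The constants $c,C>0$ may change from line to line and depend only on $N$ and the limiting ratios of the dimensions. Further dependence is shown by a subscript. Inequalities are asserted for all large $n$, with all other parameters fixed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$.

## II. Background and Problem Formulation

We observe
$$Y_i=AX_iB^T+\sigma W_i,\qquad i=1,\dots,N. \tag{1}$$
The columns of $A$ and $B$ are uniform on their unit spheres. Each $X_i\in\mathbb R^{p_1\times p_2}$ has a uniformly random support of size $s$ and standard Gaussian nonzero entries, as in the sparse Gaussian model of [1]. The entries of $W_i$ are standard Gaussian, and all these objects are independent.

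The number $N$ is fixed as $n\to\infty$. Throughout, $m_a/n$ and $p_a/n$ have positive finite limits, $s/p\to\rho>0$, and
$$\lim\frac{\min(p_1,p_2)}{\max(m_1,m_2)}>1,\qquad \lim\frac sm<1. \tag{2}$$
Define
$$\kappa=\lim\frac km,\qquad N^*=\lim\frac{k}{m-s}.$$
Then $N^*>\kappa>2$ and $\rho<1$.

### A. Risk and sample complexity

For estimates with unit-norm columns, the loss is
$$\ell=\min_{\Pi_1,\Pi_2}\frac1p\big\|\widehat A\Pi_1\otimes\widehat B\Pi_2-A\otimes B\big\|_F^2,$$
where $\Pi_1,\Pi_2$ are signed permutation matrices. Put $\ell_1=\min_{\Pi}\|\widehat A\Pi-A\|_F^2/p_1$, and define $\ell_2$ likewise. Both lie in $[0,2]$, and $1-\ell/2=(1-\ell_1/2)(1-\ell_2/2)$. Hence
$$\max(\ell_1,\ell_2)\le\ell\le\ell_1+\ell_2. \tag{3}$$
Let $\bar\varepsilon_n(N,\sigma)$ be the infimum of $\mathbb E\ell$ over all estimators. We say that $N$ observations allow *stable recovery* if
$$\lim_{\sigma\to0}\limsup_{n\to\infty}\bar\varepsilon_n(N,\sigma)=0.$$
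The *sample complexity* $N_c$ is the least such $N$. The estimator is given no reference dictionary.

### B. A Gaussian companion model

In the proofs, the matrices in (1) are written $A^\circ,B^\circ,X_i^\circ$, and unmarked letters denote the following approximations.

Let $\omega=(G_1,G_2,Z_1,\dots,Z_N)$ have independent standard Gaussian entries. Obtain $A^\circ,B^\circ$ by normalizing the columns of $G_1,G_2$, and let $X_i^\circ=q_i^\circ\odot Z_i$, where $q^\circ$ indicates the supports. Independently of $\omega$, couple $q^\circ$ with an i.i.d. Bernoulli$(\rho)$ array $q$ so that they differ in $o(n^2)$ entries on average. Set
$$A=G_1/\sqrt{m_1},\qquad B=G_2/\sqrt{m_2},\qquad X_i=q_i\odot Z_i.$$
Let $F(\omega)=(AX_iB^T)_{i\le N}\in\mathbb R^{Nm}$, define $F^\circ$ likewise, and let $J=\nabla_\omega F$.

We have $\mathbb E\|A-A^\circ\|_F^2=O(1)$ and $\mathbb E\|X-X^\circ\|_F^2=o(n^2)$. For each column of $G_1$, the derivative of normalization differs from $I/\sqrt{m_1}$ by $O(1/n)$ in mean squared Frobenius norm. The same bounds hold for $B$. Replacing one factor at a time gives
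$$\mathbb E\|F^\circ-F\|^2+\mathbb E\|\nabla F^\circ-J\|_F^2=o(n^2). \tag{4}$$

Standard Gaussian estimates show that w.o.p.
$$\|A\|,\ \|B\|,\ \frac{\|X_i\|}{\sqrt n}\le C,\qquad AA^T,\ BB^T\succeq cI, \tag{5}$$
and that all entries of $A^TA-I$ and $B^TB-I$ are at most $n^{-1/3}$ in magnitude. We call the last property *incoherence*. The norms in (5) have bounded moments of all orders, so the exceptional event contributes negligibly to the expectations below. We use these properties without further comment.

Let $\mathbb D=I_N\otimes A\otimes B$. Its columns $d_f$ are indexed by $f=(i,j,l)$, and we call $i$ the *block* of $f$. Let $S$ be the support of $q$, and $S_1$ its part in block 1. The nonzero columns of $J$ form $[L,\mathbb D_S]$, where $L$ has $k$ columns and
$$L(E_1,E_2)=(E_1U_i+V_iE_2)_{i\le N},\qquad U_i=\frac{X_iB^T}{\sqrt{m_1}},\quad V_i=\frac{AX_i}{\sqrt{m_2}}.$$
For $\lambda>0$ put
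$$K=LL^T,\qquad Q=\mathbb D_S\mathbb D_S^T,\qquad P=\lambda(K+Q+\lambda I)^{-1}.$$
Thus $P$ is a regularized projection onto the orthogonal complement of the tangent space.

## III. Lower Bound on the Sample Complexity

**Theorem 1.** *Consider model (1) under the assumptions of Section II, and suppose $N<N^*$. There is $c_0>0$ such that, for every $\sigma>0$, we have $\bar\varepsilon_n(N,\sigma)\ge c_0$ for all large $n$. This remains true if the estimator is given the supports of all $X_i$.*

*Outline of Proof:* Describing the dictionary to accuracy $\tau$ takes about $k\log(1/\tau)$ nats. We show that the data supply only about $N(m-s)\log(1/\tau)$ of them, whatever the noise level. The main ingredient is that the tangent space has the dimension predicted by counting, in a quantitative sense.

The proof uses two lemmas. All lemmas are proved in the Appendix.

**Lemma 1.** *For $N\ge2$, $\chi_1,\chi_2\in\{0,1\}$ and $\lambda\in(0,1]$,*
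$$\mathbb E\log\det\Big(I+\frac{\chi_1K+\chi_2Q}{\lambda}\Big)\ge\min\{Nm,\ \chi_1k+\chi_2Ns\}\log\frac1\lambda-Cn^2.$$

**Lemma 2.** *Let $\Phi:\mathbb R^d\to\mathbb R^r$ be a polynomial map of degree at most three whose derivative has rank $r$ everywhere. For a standard Gaussian vector $\zeta$,*
$$h(\Phi(\zeta))\ge\tfrac12\mathbb E\log\det(\nabla\Phi\nabla\Phi^T)-Cd.$$

*Proof of Theorem 1.* Since $N^*>2$, we may assume $N\ge2$. Fix a small $\tau$. An estimator can always add noise, so it suffices to treat noise level $\sqrt2\sigma$ with $\sigma\le\tau$.

Write $G=(G_1,G_2)=\sqrt{1-\tau^2}\,\widetilde G+\tau G'$ with independent standard Gaussians $\widetilde G,G'$. Put $\bar Y=F+\sigma z$, with $z$ standard Gaussian. Given $(\widetilde G,q)$, the vector $\bar Y$ is a cubic function of $(G',Z,z)$ whose derivative has Gram matrix $\tau^2K+Q+\sigma^2I$. Set $\lambda=\sigma^2/\tau^2$. Since $K+Q+\lambda I\preceq CI$,
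$$\log\det(\tau^2K+Q+\sigma^2I)\ge Nm\log\tau^2+\log\det(K+Q+\lambda I)+\log\det\Big(I+\frac{Q}{C\tau^2}\Big).$$
By Lemma 1 and $k+Ns>Nm$, the last two terms have expectations at least $-Cn^2$ and $2Ns\log(1/\tau)-Cn^2$. Also $h(\bar Y)\le Cn^2$. Lemma 2 therefore gives
$$\mathsf I(\widetilde G;\bar Y)\le h(\bar Y)-h(\bar Y\mid\widetilde G,q)\le N(m-s)\log(1/\tau)+Cn^2. \tag{6}$$

The actual data are $\bar Y+V$, where $V=F^\circ-F+\sigma z'$ and $z'$ is fresh noise. By (4),
$$\mathsf I(\widetilde G;V\mid\bar Y)\le h(V)-h(\sigma z')=o(n^2).$$
The supports have entropy at most $Np\log2$. Thus (6) also bounds the information that any estimator has about $\widetilde G$.

Suppose an estimator has $\mathbb E\ell\le\tau^2$. By (3), its output and two signed permutations, of entropy $O(n\log n)$, determine $\widetilde G$ with mean squared error at most $C\tau^2n^2$. The Gaussian maximum-entropy bound shows that its information about $\widetilde G$ is at least $k\log(1/\tau)-Cn^2$. Since $k-N(m-s)\ge cn^2$, this contradicts (6) for a sufficiently small $\tau$ independent of $\sigma$. Take $c_0=\tau^2$. ∎

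## IV. Upper Bound on the Sample Complexity

**Theorem 2.** *Consider model (1) under the assumptions of Section II. If $N>N^*$ and $N\ge\kappa+1$, then $N$ observations allow stable recovery. It is achieved by a sample from the posterior distribution.*

The two theorems give the following consequence.

**Corollary 1.** *Under the same model, $\lceil N^*\rceil\le N_c\le\lceil N^*\rceil+1$. If $N^*$ is not an integer and $N^*>\lceil\kappa\rceil$, then*
$$N_c=\Big\lceil\lim\frac{m_1p_1+m_2p_2}{m_1m_2-s}\Big\rceil.$$
*The condition $N^*>\lceil\kappa\rceil$ is automatic when $\kappa$ is an integer.*

*Outline of Proof of Theorem 2:* Draw $(\omega',q',q^{\circ\prime})$ from the posterior given the data $Y$, and mark all objects built from it with a prime. They have the same marginal law as the unprimed objects. We first show that the active atoms $d_g'$, $g\in S_1'$, nearly lie in the true tangent space. We then use their product structure to show that each involves only boundedly many true atoms, plus a term in the range of $L$. The other $N-1$ observations force that term to vanish. Finally, the randomness of the support reduces "boundedly many" to one.

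The first three steps are the following lemmas. Sums over $g$ in these lemmas run over $S_1'$.

**Lemma 3.** *Suppose $N>N^*$. For every $\eta\in(0,1)$ there are $\lambda\in(0,1)$ and $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$,*
$$\mathbb E\sum_g d_g'^TPd_g'\le\eta n^2. \tag{7}$$

**Lemma 4.** *Suppose $N>N^*$ and (7) holds. There are decompositions*
$$d_g'=L\xi_g+\mathbb Dw_g+e_g,\qquad g\in S_1', \tag{8}$$
*with $w_g$ supported in $S$, such that*
$$\mathbb E\sum_g\|w_g\|^2\le Cn^2,\qquad \mathbb E\sum_g\big(\lambda\|\xi_g\|^2+\|e_g\|^2\big)\le C\eta n^2. \tag{9}$$
*W.o.p., the norm and the number of nonzero entries of every $w_g$ are at most $C_{\lambda,\eta}$.*

**Lemma 5.** *Suppose in addition that $N\ge\kappa+1$ and $\eta$ is small. Let $w_g^1$ be the restriction of $w_g$ to block 1. Then*
$$\mathbb E\sum_g\|d_g'-\mathbb Dw_g^1\|^2\le\eta'n^2,\qquad \eta'=\frac{C}{\log\log(1/\eta)}.$$

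*Proof of Theorem 2.* Fix a small $\eta$ and apply Lemmas 3–5. Let $a_j$ and $a'_{j'}$ denote the columns of $A$ and $A'$. Define
$$\Omega_1(j,j')=\langle a_j,a'_{j'}\rangle^2\,\mathbf 1\{|\langle a_j,a'_{j'}\rangle|\ge1/\log n\},$$
and define $\Omega_2$ likewise from $B,B'$. By (5), these matrices have row sums at most $C$ and at most $C\log^2n$ nonzero entries per column. Incoherence then shows that their column sums are at most $1+o(1)$.

Put $\Omega=\Omega_1^Tq_1\Omega_2$, and index its entries by the atoms $g$ of block 1. The vector $w=w_g^1$ has bounded norm and a support of bounded size inside $S_1$. Cauchy–Schwarz and incoherence give
$$\langle d_g',\mathbb Dw\rangle\le\|w\|\sqrt{\Omega(g)}+o(1),\qquad \|\mathbb Dw\|^2=\|w\|^2+o(1).$$
Hence $\|d_g'-\mathbb Dw\|^2\ge1-\Omega(g)-o(1)$. Using $x^2\ge2x-1$ and $\mathbb E|S_1'|=\rho p$, we obtain
$$\mathbb E\|\Omega\|_F^2\ge\rho p-2\eta'n^2-o(n^2). \tag{10}$$

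We next show that w.o.p.
$$\|\Omega\|_F^2\le\rho^2p+\rho(1-\rho)\|\Omega_1\|_F^2\|\Omega_2\|_F^2+o(n^2). \tag{11}$$
For deterministic $\Omega_1,\Omega_2$ with the properties above, the right side bounds the expectation of the left side over $q_1$. Changing one entry of $q_1$ changes the left side by at most $C$. By McDiarmid's inequality [12], a deviation of $n^{7/4}$ has probability at most $\exp(-cn^{3/2})$. Rounding the entries of $\Omega_1,\Omega_2$ down to multiples of $1/n$ changes each entry of $\Omega$ by $o(1)$ and leaves only $\exp(O(n\log^3n))$ possibilities. A union bound proves (11) simultaneously for all such matrices.

Since $\|\Omega_a\|_F^2\le(1+o(1))p_a$, inequalities (10) and (11) imply $\mathbb E\|\Omega_1\|_F^2\ge(1-C\eta')p_1$. Therefore
$$\mathbb E\frac1{p_1}\sum_{j'}\max_j\langle a_j,a'_{j'}\rangle^2\ge1-C\eta'.$$
By incoherence of $A'$, no $a_j$ has squared inner product above $2/3$ with two columns of $A'$. Match the pairs above this level, choose their signs, and complete the matching arbitrarily. Normalizing the columns changes each of them by $o(1)$, so $\mathbb E\ell_1\le C\eta'$. The same holds for $\ell_2$. Now use (3) and let $\eta\to0$. ∎

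## V. Discussion and Conclusion

Table I compares these results with the earlier bounds.

**Table I.** Sample sizes when all dimensions are proportional to $n$.

| | Earlier work | This paper (random dictionaries) |
|---|---|---|
| Necessary as $\sigma\to0$ | No restriction [1], [2] | $N\ge N^*$, even with known supports |
| Sufficient | Order $n^3$ or more; local, separable sparsity [3] | $N>N^*$ and $N\ge\kappa+1$; global |

For $n\times n$ data with $2n$ atoms per mode, $\kappa=4$. The sample complexity is $5$, $6$ or $7$ when $\lim s/m$ lies in $(0,\frac15)$, $(\frac15,\frac13)$ or $(\frac13,\frac37)$, respectively.

The results also address the role of side information, raised in [1]. Revealing the supports lowers the sample complexity by at most one, and not at all when the exact formula of Corollary 1 applies.

Both theorems have minimax forms. Under Theorem 2, Markov's inequality shows that for every $\delta>0$, small $\sigma$ and large $n$, some class of dictionaries of probability at least $1-\delta$ has minimax risk at most $\delta$. Under Theorem 1, every class of probability at least $1-c_0/4$ has minimax risk at least $c_0/2$, because $\ell\le2$.

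We have not decided the case $N=N^*$, or the case $N^*<N<\kappa+1$, which contains at most one integer. The proof also gives neither an efficient algorithm nor the optimal dependence of the error on $\sigma$.

## Appendix

### A. Two resolvent estimates

We use Gaussian concentration and the Gaussian Poincaré inequality [12]. They apply to $X$ because it is a Lipschitz image of a standard Gaussian array $\zeta$. To see this, let $\bar\Phi$ be the Gaussian tail and choose $z_0$ with $2\bar\Phi(z_0)=\rho$. Let $\varphi$ be odd, zero on $[0,z_0]$, and defined by $\rho\bar\Phi(\varphi(x))=\bar\Phi(x)$ for $x>z_0$. We may take $X_f=\varphi(\zeta_f)$ and $q_f=\mathbf 1\{|\zeta_f|>z_0\}$. On $[z_0,\infty)$, the derivative $\varphi'(x)$ is the ratio of the Gaussian hazard rates at $x$ and $\varphi(x)$. It is continuous and tends to one, so it is bounded.

**Lemma 6.** *Fix $\lambda>0$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_N)\otimes I_m$. Let $\psi\in[0,1]^{Np}$, with $(q,\psi)$ independent of $\omega$, and put*
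$$R=\Big(\Theta K\Theta+\sum_f\psi_fd_fd_f^T+\lambda I\Big)^{-1}.$$
*W.o.p., $|d_f^TRd_{f'}|\le n^{-1/3}$ for all $f\ne f'$. If $\psi=0$, then w.o.p. every $d_f^TRd_f$ is within $n^{-1/3}$ of its mean, which depends only on the block of $f$.*

*Proof.* On the convex set defined by the norm bounds in (5), $d_f^TRd_{f'}$ is $O(n^{-1/2})$-Lipschitz in $(G_1,G_2,X)$. Extend it with the same Lipschitz constant. Given $(q,\psi)$, the norm bounds still hold w.o.p., so Gaussian concentration applies.

For $f\ne f'$ the conditional law is symmetric about zero. If their row indices differ, change the signs of $a_j$ and of row $j$ of every $X_i$, where $j$ is the row index of $f$. This preserves $R$ and $d_{f'}$ and negates $d_f$. Different column indices are handled in the same way. If only the blocks differ, negate $X_i$, where $i$ is the block of $f$. This conjugates $R$ by a sign change on that block. The first claim follows.

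The second claim follows from concentration in $(G_1,G_2,\zeta)$ and permutation symmetry. ∎

**Lemma 7.** *Fix $\chi\in\{0,1\}$, $u\in(0,1]$ and $\lambda>0$. Form $S(u)$ by keeping each element of $S$ independently with probability $u$, and let*
$$\gamma_f=d_f^T\Big(\chi K+\sum_{f'\in S(u)\setminus\{f\}}d_{f'}d_{f'}^T+\lambda I\Big)^{-1}d_f.$$
*If $\Delta(u)=1-\lim(\chi k+uNs)/(Nm)>0$, then $\mathbb P(\lambda\gamma_f<c\Delta(u))\to0$, uniformly in $f$.*

*Proof.* Perform the thinning by thresholding a second Gaussian array $\zeta'$. Let $\psi_f=\psi^{(1)}(\zeta_f)\psi^{(2)}(\zeta_f')$, where the factors are $[0,1]$-valued Lipschitz majorants of the two indicators. Choose their supports only slightly larger, so that $\chi K+\sum\psi_fd_fd_f^T$ has nullity at least $Nm\Delta(u)/2$ w.o.p. Since $\psi^{(1)}=1$ on $S$, the nonzero coefficients remain independent standard Gaussians given $(q,\psi)$. Thus Lemma 6 applies.

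Let $R$ be its resolvent with $\Theta=\chi I$, and let $R_f$ be the same matrix with $\psi_f$ replaced by zero. Then
$$\gamma_f\ge d_f^TR_fd_f\ge d_f^TRd_f.$$
By symmetry and $\mathbb D\mathbb D^T\succeq cI$, the last quantity has mean $\mathbb E\operatorname{tr}(\mathbb D\mathbb D^TR)/(Np)\ge c\Delta(u)/\lambda$. The Poincaré inequality gives
$$\operatorname{Var}(d_f^TR_fd_f)\le C_{\lambda,u}\Big(\frac1n+\mathbb E\sum_{f'\ne f}(d_f^TR_fd_{f'})^4\Big).$$
This tends to zero by Lemma 6, because $\sum_{f'}(d_f^TR_fd_{f'})^2\le C_\lambda$. Chebyshev's inequality finishes the proof. ∎

### B. Proof of Lemma 1

*Step 1: Reduction of $K$ to a Gaussian operator.* The $(i,i')$ block of $K$ is
$$I\otimes U_i^TU_{i'}+V_iV_{i'}^T\otimes I.$$
Each normalized moment of $K$ is therefore a finite combination of products of two normalized traces, one involving only the $U_i$ and the other only the $V_i$.

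Normalized traces of words in independent rectangular matrices, with i.i.d. centered entries having all moments and scaled by $n^{-1/2}$, converge in probability to constants depending only on the variances and aspect ratios. This is asymptotic freeness [13, Sec. 5.4], applied to corners of Wigner matrices. Consequently, the limiting spectrum of $K$ is unchanged if we make the $X_i$ Gaussian of variance $\rho$, build the $V_i$ from an independent copy, and rescale all dimensions in that copy by $m_2/m_1$.

Put $\nu=m_2$, $\nu_1=p_1$ and $\nu_2=\lfloor p_2m_2/m_1\rfloor$. By (2), $\nu_1,\nu_2\ge\nu$. Also $(\nu_1+\nu_2)/\nu\to\kappa$. In the modified model, $U_i=U_i^0T_2$ and $V_i=T_1V_i^0$ in law. Here $cI\preceq T_a\preceq CI$ w.o.p., and $U_i^0\in\mathbb R^{\nu_1\times\nu}$ and $V_i^0\in\mathbb R^{\nu\times\nu_2}$ have independent $\mathcal N(0,1/\nu)$ entries.

Let $L_0(E_1,E_2)=(E_1U_i^0+V_i^0E_2)_i$ and $T=I_N\otimes T_1\otimes T_2$. The modified $K$ dominates $cTL_0L_0^TT$. For the case $(\chi_1,\chi_2)=(1,0)$ it thus suffices to prove
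$$\mathbb E\log\det(I+L_0L_0^T/\lambda)\ge\nu\min\{N\nu,\nu_1+\nu_2\}\log(1/\lambda)-C\nu^2. \tag{12}$$

We may assume $\nu_1+\nu_2=N\nu$. If the sum is larger, decrease $\nu_1,\nu_2$ while keeping both at least $\nu$, which only decreases the determinant. If it is smaller, increase them. Each added column of $L_0$ raises the log-determinant by at most $\log(1+C/\lambda)$.

*Step 2: The square case.* A Gaussian integral, followed by averaging over $U^0,V^0$, gives
$$\mathbb E\det(\lambda I+L_0^TL_0)^{-1/2}=\Big(\frac{\nu}{2\pi}\Big)^{N\nu^2/2}\int\frac{e^{-\nu\lambda(\|E_1\|_F^2+\|E_2\|_F^2)/2}}{\prod_{j,l\le\nu}(1+\alpha_j+\beta_l)^{N/2}}\,dE_1\,dE_2,$$
where $\alpha_j$ and $\beta_l$ are the eigenvalues of $E_1E_1^T$ and $E_2^TE_2$.

In eigenvalue coordinates, $(\nu/2\pi)^{\nu\nu_1/2}dE_1$ becomes
$$c_\nu\prod_j\alpha_j^{(\nu_1-\nu-1)/2}\prod_{j<j'}|\alpha_j-\alpha_{j'}|\,d\alpha.$$
Here $c_\nu\le e^{C\nu^2}$. Indeed, $e^{-\nu\sum\alpha_j/2}$ integrates to one against this measure, and the box $\alpha_j\in[1+2j/\nu,\,1+(2j+1)/\nu]$ contributes at least $c_\nu e^{-C\nu^2}$. The same holds for $E_2$.

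Put $u_j=\log(1+\alpha_j)$ and $v_l=\log(1+\beta_l)$. Set aside the constants, the exponential, and the factor $\prod\alpha_j^{-1/2}\prod\beta_l^{-1/2}$. Twice the logarithm of the remaining integrand is at most
$$(\nu_1-\nu)\sum_ju_j+(\nu_2-\nu)\sum_lv_l+\Sigma_{uu}+\Sigma_{vv}-N\Sigma_{uv}, \tag{13}$$
where $\Sigma_{uv}=\sum_{j,l}\max(u_j,v_l)$, and $\Sigma_{uu},\Sigma_{vv}$ are defined likewise. The first two terms total at most $(N-2)\Sigma_{uv}$. Moreover,
$$2\Sigma_{uv}-\Sigma_{uu}-\Sigma_{vv}=\int_0^\infty\big(\#\{j:u_j\le x\}-\#\{l:v_l\le x\}\big)^2dx\ge0.$$
Thus (13) is nonpositive, and
$$\mathbb E\det(\lambda I+L_0^TL_0)^{-1/2}\le e^{C\nu^2}\Big(\frac{2\pi}{\nu\lambda}\Big)^\nu.$$
Jensen's inequality proves (12).

*Step 3: Adding the atoms.* Let $\chi_2=1$. If $\chi_1\kappa\ge N$, the claim follows by monotonicity. Otherwise put
$$\phi(u)=\mathbb E\log\det\big(I+(\chi_1K+\mathbb D_{S(u)}\mathbb D_{S(u)}^T)/\lambda\big).$$
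The rank-one determinant formula gives $\phi'(u)=\mathbb E\sum_{f\in S}\log(1+\gamma_f)$. Wherever $\Delta(u)>0$, Lemma 7 bounds this below by $(Ns-o(n^2))\log(1+c\Delta(u)/\lambda)$. Integrate over these $u\in(0,1]$, using Fatou's lemma and the integrability of $\log\Delta(u)$. Adding the bound on $\phi(0)$ completes the proof. ∎

*A consequence.* Let $W=[L,\mathbb D_S]$ when $N>N^*$, or let $W$ be the restriction of $L$ to blocks $2,\dots,N$ when $N\ge\kappa+1$. In either case Lemma 1 gives $\mathbb E\log\det(W^TW+\lambda I)\ge-Cn^2$. Since $\|W\|\le C$, the expected number of eigenvalues of $W^TW$ below $\sqrt\lambda$ is at most $Cn^2/\log(1/\lambda)$ for $\lambda\le1/16$. Hence
$$\mathbb E\operatorname{tr}\lambda(W^TW+\lambda I)^{-1}\le\frac{Cn^2}{\log(1/\lambda)}. \tag{14}$$

### C. Proof of Lemma 2

Let $\mathcal I=\mathcal I(\zeta)$ index the $r$ columns of $\nabla\Phi$ with the largest absolute minor. By Cauchy–Binet, the square of this minor is at least $2^{-d}\det(\nabla\Phi\nabla\Phi^T)$. By Bézout's theorem, the map $\zeta\mapsto(\Phi(\zeta),\zeta_{\mathcal I^c})$ is at most $3^r$-to-one on each set where $\mathcal I$ is constant. Change of variables gives
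$$h(\Phi,\zeta_{\mathcal I^c}\mid\mathcal I)\ge h(\zeta\mid\mathcal I)+\mathbb E\log|\det\nabla_{\mathcal I}\Phi|-r\log3.$$
The left side is at most $h(\Phi)+Cd$, and $h(\zeta\mid\mathcal I)\ge h(\zeta)-d\log2$. ∎

### D. Proof of Lemma 3

Fix $\epsilon\in(0,1)$ and put $d=k+Ns$. By (14), we can choose $\lambda\le\epsilon$ so that
$$\mathbb E\operatorname{tr}P\le Nm-d+\epsilon n^2. \tag{15}$$
Let $Y_t=F^\circ+tz$ and $\hat z=\mathbb E[z\mid Y_t]$, with $z$ standard Gaussian.

*Step 1: The noise can be partly estimated.* Fix $t\le1$. Reveal $q$, together with $(G_1,G_2,Z_S)$ corrupted by Gaussian noise of variance $t^2$. This reveals at most $d\log(1/t)+Cn^2$ nats. By (4), it determines $F^\circ$ with mean squared error at most $Ct^2n^2$. The Gaussian channel bound then gives
$$\mathsf I(F^\circ;Y_t)\le d\log(1/t)+Cn^2.$$
The I-MMSE identity [14] states that the derivative of this information with respect to $\log(1/t)$ is $\mathbb E\|z-\hat z\|^2$. Given $t_0\le1$, integrate it over $[t_1,t_0]$ with $t_1$ sufficiently small. For each large $n$ we obtain some $t\in[t_1,t_0]$ with $\mathbb E\|z-\hat z\|^2\le d+\epsilon n^2$. Equivalently,
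$$\mathbb E\|\hat z\|^2\ge Nm-d-\epsilon n^2. \tag{16}$$

*Step 2: Its tangential part cannot be estimated.* Let $R=P/\lambda$, $v=R\hat z$ and $\xi=J^Tv$, so that $J\xi=(I-P)\hat z$. Integrating by parts in $\omega$, with $Y_t,q,q^\circ$ fixed, gives
$$\mathbb E\langle z,\nabla F^\circ\xi\rangle=t\,\mathbb E[\langle\xi,\omega\rangle-\operatorname{div}_\omega\xi].$$
Differentiation of the resolvent gives
$$\operatorname{div}_\omega\xi=\Big\langle I-J^TRJ,\ \sum_av_a\nabla^2F_a\Big\rangle-\operatorname{tr}(J^TR\,\partial_\xi J).$$
The blocks of $F$ are $G_1X_iG_2^T/\sqrt m$. Inspecting their three types of mixed second derivative shows that
$$\Big\|\sum_av_a\nabla^2F_a\Big\|_F\le C\Lambda\|v\|,\qquad \|\partial_\xi J\|_F\le C\Lambda\|\xi\|,$$
where $\Lambda=\|A\|+\|B\|+\sum_i\|X_i\|/\sqrt n$. Hence $|\operatorname{div}_\omega\xi|\le C_\lambda\Lambda n\|\hat z\|$. By (4) and Cauchy–Schwarz, replacing $\nabla F^\circ$ by $J$ costs $o(n^2)$, uniformly in $t$. Therefore
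$$|\mathbb E\langle z,(I-P)\hat z\rangle|\le C_\lambda tn^2+o(n^2).$$
Choose $t_0$ so that this is at most $\epsilon n^2$. Together with (15) and (16), it gives
$$\mathbb E\|\hat z-Pz\|^2=\mathbb E\operatorname{tr}P^2-\mathbb E\|\hat z\|^2+2\mathbb E\langle z,(I-P)\hat z\rangle\le4\epsilon n^2.$$

*Step 3: Comparison with the posterior sample.* Let $\sigma\le\sigma_0=\sqrt\epsilon\,t_1$. Realize $Y_t$ as $Y+\sqrt{t^2-\sigma^2}\,z_1$, where $z_1$ is independent of the data and of both parameter sets. Then $\mathbb E\|z-z_1\|^2\le2\epsilon Nm$, so $\mathbb E\|\hat z-Pz_1\|^2\le C\epsilon n^2$.

The triples $(P,Y,z_1)$ and $(P',Y,z_1)$ have the same law, so this bound also holds for $P'$. Thus
$$\mathbb E\|P-P'\|_F^2=\mathbb E\|(P-P')z_1\|^2\le C\epsilon n^2.$$
Finally, $d_g'^TP'd_g'\le\lambda$ for $g\in S_1'$, and $\|\sum_gd_g'd_g'^T\|_F\le Cn$. The left side of (7) is therefore at most $C\sqrt\epsilon\,n^2$. ∎

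### E. Proof of Lemma 4

The primed objects may depend on $q$ in an arbitrary way. The next lemma shows that their small correlations with a fixed family of matrices cannot encode much of $q$. Its proof uses random sampling in the manner of Maurey's empirical method.

**Lemma 8.** *For every $\epsilon>0$ there is $\delta>0$ with the following property for large $n$. Fix at most $Cn^2$ matrices $H_f\in\mathbb R^{m_1\times m_2}$ with $\|H_f\|_F\le C$. As $A',B'$ range over matrices of spectral norm at most $C$ and $\mathcal S$ ranges over sets of index pairs, the vectors with coordinates*
$$r_f=\sum_{(j,l)\in\mathcal S}\min\{(a_j'^TH_fb_l')^2,\delta^2\}$$
*can be covered by $e^{\epsilon n^2}$ balls of $\ell_1$-radius $\epsilon n^2$.*

*Proof.* Rescale so that all three norm bounds equal one. Take a small $\alpha$, and put $\mu=\alpha^2$ and $\delta=\mu^3$.

The dual Sudakov inequality [15, Sec. 3.3] covers the Euclidean unit ball by $\exp(C(\mathbb E\|\zeta\|_*)^2/\tau^2)$ balls of radius $\tau$ in any seminorm $\|\cdot\|_*$. Apply it to $\max_f\|H_f^Ta\|$ and $\max_f\|H_fb\|$, whose Gaussian means are $O(\sqrt{\log n})$, with $\tau=1/\log n$. This gives approximations $\bar a_j,\bar b_l$ to all columns, with $\exp(O(n\log^3n))$ possibilities in total.

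For a given $f$, call row $j$ *heavy* if $\|H_f^T\bar a_j\|>2\mu$, and *light* otherwise. Classify columns likewise. There are at most $\mu^{-2}$ heavy rows and $\mu^{-2}$ heavy columns, so their intersections contribute at most $\mu^2$ to $r_f$. Each light row or column contributes at most $9\mu^2$, and $r_f\le1$.

Select each row and column independently with probability $\alpha$, using one selection for all $f$. Give heavy indices weight $1$, selected light indices weight $1/\alpha$, and other indices weight $0$. Let $\tilde r_f$ be the sum defining $r_f$, with heavy–heavy pairs omitted and each other term multiplied by its two weights. Two terms are correlated only if they share a light index. Hence $\operatorname{Var}\tilde r_f\le18\mu^2/\alpha^2$ and $\mathbb E|\tilde r_f-r_f|\le C\alpha$. By Markov's inequality, some selection has at most $C\alpha n$ indices and total error at most $C\alpha n^2$.

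Record the following data:

- this selection and all $\bar a_j,\bar b_l$;
- the entries of $\mathcal S$ in the selected rows and columns;
- the two submatrices of selected atoms, to spectral accuracy $\alpha^3$.

There are at most $\exp(C\alpha\log(1/\alpha)n^2)$ records. From a record, recompute $\tilde r_f$ using $\bar a_j,\bar b_l$ for heavy indices and the recorded submatrices for light ones. In each of the three blocks involved, the array of inner products changes by at most $2\alpha^3+o(1)$ in Frobenius norm. The weights are at most $\alpha^{-2}$, so $\tilde r_f$ changes by at most $C\alpha$. Taking $\alpha$ small proves the lemma. ∎

*Proof of Lemma 4.* Put $R=P/\lambda$, $\xi_g=L^TRd_g'$ and $v_g=q\odot\mathbb D^TRd_g'$. Then
$$d_g'=L\xi_g+\mathbb Dv_g+Pd_g',\qquad \lambda\|\xi_g\|^2+\lambda\|v_g\|^2+\|Pd_g'\|^2=d_g'^TPd_g'. \tag{17}$$
Define the leave-one-out vectors
$$h_f=\lambda(K+Q-q_fd_fd_f^T+\lambda I)^{-1}d_f,$$
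which satisfy $\|h_f\|\le C$. For $f\notin S$ we have $h_f=Pd_f$. For $f\in S$, the Sherman–Morrison formula gives
$$v_g(f)=\frac{\langle h_f,d_g'\rangle}{\lambda(1+\gamma_f)},$$
with $\gamma_f$ as in Lemma 7 for $\chi=u=1$. The denominator is at least $c$ for all but $o(n^2)$ indices on average. Each exceptional index contributes at most $C_\lambda$ to $\sum_g\|v_g\|^2$. Thus
$$\mathbb E\sum_g\|v_g\|^2\le Cn^2,\qquad \mathbb E\sum_{f,g}\min\{v_g(f)^2,\delta^2\}\le C\,\mathbb E\sum_{f\in S}r_f+o(n^2), \tag{18}$$
where $r_f=\sum_g\min\{\langle h_f,d_g'\rangle^2,\delta^2\}$. By (7), we also have $\mathbb E\sum_{f\notin S}r_f\le C\eta n^2$.

We claim that, for a suitable $\delta>0$,
$$\mathbb E\sum_f(q_f-\rho)r_f\le\eta n^2. \tag{19}$$
Let $\mathcal B$ contain each index independently with probability $\beta$, independently of everything else. The left side of (19) equals $\beta^{-1}\mathbb E\sum_{f\in\mathcal B}(q_f-\rho)r_f$.

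Define $K^{\mathcal B},h_f^{\mathcal B},r_f^{\mathcal B}$ by setting both $q$ and $X$ to zero on $\mathcal B$, leaving the primed objects unchanged. For $f\in\mathcal B$, the resolvent identity gives
$$\|h_f-h_f^{\mathcal B}\|\le C_\lambda\Big[\|K-K^{\mathcal B}\|+\Big(\sum_{f'\in\mathcal B\setminus\{f\}}\langle d_{f'},h_f\rangle^2\Big)^{1/2}\Big].$$
The second term has mean at most $C\sqrt\beta$, since $h_f$ is independent of $\mathcal B$. For the first, we use Latała's bound [16]: an $O(n)\times O(n)$ matrix with i.i.d. centered entries of fourth moment $O(\beta)$ has expected norm $O(\beta^{1/4}\sqrt n)$. Applied to the deleted entries of $X$, it gives $\mathbb E\|K-K^{\mathcal B}\|\le C\beta^{1/4}$.

Now $|\mathcal B|\le2\beta Np$ w.o.p., and $|r_f-r_f^{\mathcal B}|\le C\|h_f-h_f^{\mathcal B}\|$. Replacing $r_f$ by $r_f^{\mathcal B}$ therefore costs at most $C_\lambda\beta^{1/4}n^2$, uniformly in $\delta$.

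Condition on $\mathcal B$, $A$, $B$, and the coefficients outside $\mathcal B$. The vectors $h_f^{\mathcal B}$ are then fixed, while the $q_f$ with $f\in\mathcal B$ are independent Bernoulli variables. Apply Lemma 8 to the first blocks of these vectors, taking the centers of the balls to have coordinates in $[0,C]$. Hoeffding's maximal inequality [12] yields
$$\mathbb E\sup_{A',B',S_1'}\sum_{f\in\mathcal B}(q_f-\rho)r_f^{\mathcal B}\le C\sqrt\epsilon\,n^2.$$
Choosing $\beta$, then $\epsilon$, then $\delta$ proves (19).

It follows that $\mathbb E\sum_{f\in S}r_f\le C\eta n^2$. Let $w_g$ keep the entries of $v_g$ larger than $\delta$ in magnitude, and put $e_g=Pd_g'+\mathbb D(v_g-w_g)$. Equations (17) and (18) give (9). They also give $\|w_g\|^2\le C/\lambda$, so $w_g$ has at most $C/(\lambda\delta^2)$ nonzero entries. ∎

### F. Proof of Lemma 5

Let $L_1$ be the first block of $L$, and let $M$ consist of the remaining blocks. The assumption $N\ge\kappa+1$ says that $(N-1)m\ge k-o(n^2)$.

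*Step 1: A lower bound on a resolvent trace.* We show that, for small $t$,
$$\mathbb E\operatorname{tr}(MM^T+tI)^{-1}\ge cn^2\log(1/t). \tag{20}$$
Fix $x\in(0,1)$. Form $M_0$ from $M$ by setting the first $\lfloor xp_1\rfloor$ rows of each $X_i$ to zero. It ignores the corresponding columns of $E_1$. Hence there is an orthogonal projection $P_0$ of rank $r=\lfloor xm_1p_1/2\rfloor$, determined by $M_0$, with $P_0M_0=0$.

The matrix $M_0$ is independent of the deleted rows and of the corresponding columns of $A$. Averaging over these variables gives $\mathbb E[(M-M_0)(M-M_0)^T]\preceq CxI$, and so $\mathbb E\|P_0M\|_F^2\le Cxr$. This bounds the expected sum of the $r$ smallest eigenvalues of $MM^T$. On average, at least $r/2$ of them are therefore below $2Cx$. Integrating the eigenvalue counting function against $(u+t)^{-2}du$ and using Fatou's lemma proves (20).

*Step 2: The coefficients outside block 1 are small.* Put $\Xi=L_1^TL_1+\lambda I\preceq CI$ and $\Gamma=(tI+M\Xi^{-1}M^T)^{-1}$. Then
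$$y^T\Gamma y=\min_\xi\big\{\xi^T\Xi\xi+\|M\xi-y\|^2/t\big\}, \tag{21}$$
and
$$\operatorname{tr}\Gamma\ge\frac{(N-1)m-k}{t}+\operatorname{tr}\big[L_1^TL_1(M^TM+CtI)^{-1}\big].$$
The matrix $M$ does not involve $X_1$, and
$$\mathbb E_{X_1}\|L_1(E_1,E_2)\|^2=\rho\Big\|\frac{E_1\otimes B}{\sqrt{m_1}}+\frac{A\otimes E_2^T}{\sqrt{m_2}}\Big\|_F^2.$$
Thus $\mathbb E_{X_1}L_1^TL_1$ dominates $cI$ up to a bounded matrix of rank at most two. It follows that
$$\mathbb E\operatorname{tr}\Gamma\ge c\,\mathbb E\operatorname{tr}(MM^T+CtI)^{-1}-o(n^2)\ge cn^2\log(1/t).$$

Take $\Theta=\operatorname{diag}(1,t^{-1/2},\dots,t^{-1/2})\otimes I_m$. The restriction of $\lambda(\Theta K\Theta+\lambda I)^{-1}$ to blocks $2,\dots,N$ is $t\Gamma$. By Lemma 6, symmetry and (5), the numbers $d_f^T\Gamma d_{f'}$ in these blocks are at least $c\log(1/t)$ on the diagonal and $o(1)$ off it. The vector $w_g^-=w_g-w_g^1$ has boundedly many nonzero entries, so
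$$(\mathbb Dw_g^-)^T\Gamma(\mathbb Dw_g^-)\ge c\log(1/t)\|w_g^-\|^2.$$
Use $t=\eta$ and $\xi=-\xi_g$ in (21). Since $d_g'$ lies in block 1, equation (8) bounds the left side by
$$C(1+\|w_g\|^2)+\lambda\|\xi_g\|^2+C\|e_g\|^2/\eta.$$
Summing and using (9), and then (8) once more, we obtain
$$\mathbb E\sum_g\big(\|w_g^-\|^2+\|M\xi_g\|^2\big)\le\frac{Cn^2}{\log(1/\eta)}. \tag{22}$$

*Step 3: The term $L_1\xi_g$ is small.* Now take $t=(\log(1/\eta))^{-1/2}$ and put
$$\Psi=L_1(\Xi+M^TM/t)^{-1}L_1^T.$$
The first diagonal block of $\lambda(\Theta K\Theta+\lambda I)^{-1}$ is $I-\Psi$, and
$$y^T(I-\Psi)y=\min_\xi\big\{\|L_1\xi-y\|^2+\|M\xi\|^2/t+\lambda\|\xi\|^2\big\}.$$
Regard $y_g=d_g'-\mathbb Dw_g^1$ as a vector in block 1. Taking $\xi=\xi_g$ and using (9) and (22) gives
$$\mathbb E\sum_gy_g^T(I-\Psi)y_g\le Ctn^2.$$

On the other hand, (14) gives
$$\mathbb E\operatorname{tr}\Psi\le\mathbb E\operatorname{tr}Ct(M^TM+CtI)^{-1}\le\frac{Cn^2}{\log(1/t)}.$$
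We have $\sum_gd_g'^T\Psi d_g'\le C\operatorname{tr}\Psi$. Lemma 6 and incoherence also give
$$(\mathbb Dw_g^1)^T\Psi(\mathbb Dw_g^1)\le\frac{C\|w_g^1\|^2}{\log(1/t)}.$$
Hence $\mathbb E\sum_gy_g^T\Psi y_g\le Cn^2/\log(1/t)$. Adding the bounds for $I-\Psi$ and $\Psi$ proves the lemma. ∎
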